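# A Sharp Threshold at 1 − 1/e for Upper-Bounded Optimal Assignments with Complete Preference Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-layered assignment problem, $n$ agents rank $m$ items in each of $\ell$ layers. Steindl and Zehavi call an assignment $(k,\alpha)$-upper-bounded optimal if every group of at most $k$ agents has $\alpha$ layers in which it cannot improve by a cyclic trade, and every agent has $\alpha$ layers in which it prefers no free item. They studied the verification of this property. We ask how large $\alpha$ can be when the assignment is ours to choose, and we answer this question for complete preference lists.

Once $n$ exceeds a bound that depends only on $m$, every instance has such an assignment with $\alpha\ge(1-1/e)\ell$, for all group sizes at once. The constant is best possible, and it is also the boundary of tractability. For $\alpha=\lceil c\ell\rceil$ with a fixed rational $c\in(0,1)$, and with $k$ part of the input, deciding existence is FPT with respect to $m$ if $c<1-1/e$, and W[1]-hard if $c>1-1/e$. For $2\le k\le m$ and every sufficiently small fixed $\varepsilon>0$, the number of agents needed to guarantee the fraction $1-1/e-\varepsilon$ lies between $2^{\Omega(km)}$ and $2^{O(km\log^2m)}$. In contrast, $(1,\alpha)$-subset optimality has no such threshold. Its guaranteed fraction is $m^{-(1+o(1))m}$ for every $n\ge m$, and deciding existence is W[1]-hard for every such $c$.

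## 1 Introduction

Assignment problems concern the allocation of indivisible items to agents who rank them. The standard requirement is Pareto optimality: no group of agents should gain by passing its items around a *trading cycle*, and no agent should prefer a free item to its own. With one preference list per agent, serial dictatorship always meets this requirement [1].

The situation changes when every agent has several lists, called *layers*, which may represent different criteria or different states of the world. Chen et al. [5] studied stable marriage in such a model, and Aziz et al. [4] studied Pareto optimality under uncertain preferences. Steindl and Zehavi [11] considered *$\alpha$-globally optimal* assignments, which are Pareto optimal in $\alpha$ of the $\ell$ layers. Among other results, they showed that deciding whether one exists is W[1]-hard with respect to the number of items $m$, and FPT with respect to $m+\ell$.

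In subsequent work [12], they weakened global optimality by letting each group of agents have its own $\alpha$ layers. This led to three notions: $(k,\alpha)$-optimality, $(k,\alpha)$-upper-bounded optimality and $(k,\alpha)$-subset optimality. They defined the corresponding existence problems, but their results concern the verification of a given assignment.

We ask what the weakening achieves: *in what fraction of the layers can every group be satisfied, whatever the preferences are?* For $k\ge2$, the first and third notions are satisfied by the assignment that allocates nothing. For $k=1$, the first notion coincides with the second. We therefore study upper-bounded optimality and $(1,\alpha)$-subset optimality. We know of no earlier work on the worst-case fraction, or on the complexity of the existence problem, for either notion.

| Notion | Fraction when $n=m$ | Fraction when $n$ is large in terms of $m$ | Existence for $\alpha=\lceil c\ell\rceil$, parameter $m$ |
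|---|---|---|---|
| Upper-bounded, $k=m$ | $1/m$ (T. 1) | $1-1/e+o(1)$ (C. 1) | FPT if $c<1-1/e$ (T. 4); W[1]-hard if $c>1-1/e$ (T. 5) |
| Subset, $k=1$ | $m^{-(1+o(1))m}$ (T. 2) | $m^{-(1+o(1))m}$ (T. 2) | W[1]-hard for every $c$ (T. 6) |

**Table 1.** Our results for complete lists. The fraction is the infimum, over instances with any number of layers, of the best attainable $\alpha/\ell$. Asymptotics are as $m\to\infty$, and $c\in(0,1)$ is a fixed rational.

**Our Contributions.** All preference lists in this paper are complete. When $n=m$ and $k\ge2$, the guarantee for upper-bounded optimality is exactly $\lceil\ell/m\rceil$. Our main result is that a large enough pool of agents raises it to a constant fraction of the layers, and that the complexity of the existence problem changes at the same constant. Table 1 gives an overview.

**Fixed-Parameter Tractability.** We prove that $2^{O(km\log^2m/\varepsilon^2)}$ agents guarantee the fraction $1-(1-1/k)^k-\varepsilon$ for groups of size at most $k\le m$. This bound does not depend on $\ell$. The proof constructs a distribution on the agents under which an arbitrary instance obeys the same tail bounds as one with independent, identically distributed lists. It follows that the existence problem is FPT with respect to $m$ whenever $\alpha\le\lceil(1-1/e)\ell\rceil$.

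For two items, the guarantee reduces to a known fact: among sufficiently many events, there are two such that the first occurs without the second with probability at most $1/4+\varepsilon$ (see Trotter and Winkler [13]). The reduction to independent lists is in the spirit of de Finetti's theorem [7]. Our inequality has the form of Finner's generalized Hölder inequality [8], and the resulting tail bound resembles that of Gavinsky et al. [9]. We obtain it by a maximization reminiscent of the extraction of a spread subfamily in proofs of sunflower lemmas [3].

**W[1]-Hardness.** For every rational $c\in(1-1/e,1)$, the problem with $\alpha=\lceil c\ell\rceil$ is W[1]-hard with respect to $m$, already when $k=m$. Pseudorandom layers bring one group to the limit of what it may trade, and a few further layers encode a graph problem. The same method applies to $(1,\alpha)$-subset optimality for every rational $c\in(0,1)$.

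**The Number of Agents.** We show that every positive constant fraction requires exponentially many agents, even for $k=2$. Fractions close to $1-1/e$ require $2^{\Omega(km)}$ agents. Hence, for small fixed $\varepsilon$, the exponent in our upper bound is tight up to a factor of $O(\log^2m)$.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$.

### 2.1 Multi-Layered Assignments

An instance consists of a set $A$ of $n$ agents, a set $I$ of $m\ge2$ items, and $\ell$ layers. Let $\mathcal L$ be the set of the $m!$ strict rankings of $I$, which we call *lists*. Layer $j$ is a *profile*, which gives each agent $a$ a list $\sigma_a^j\in\mathcal L$. An *assignment* gives each agent at most one item and each item to at most one agent. Every item is preferred to having no item.

A set $K$ of at least two agents *admits a trading cycle* in a layer if all its members hold items and can be ordered cyclically so that each prefers the item of the next to its own. An agent *admits a self loop* if it prefers an unallocated item to what it has.

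**Definition 1 ([12]).** Let $\alpha\in[\ell]$, and let $p$ be an assignment under which every agent has $\alpha$ layers without a self loop.

1. $p$ is *$(k,\alpha)$-upper-bounded optimal* if every set of at most $k$ agents has $\alpha$ layers in which it does not admit a trading cycle.
2. $p$ is *$(1,\alpha)$-subset optimal* if every agent has $\alpha$ layers in which it belongs to no trading cycle.

The problem UOA asks, given an instance, $k$ and $\alpha$, whether a $(k,\alpha)$-upper-bounded optimal assignment exists. The problem SOA with $k=1$ asks the same for $(1,\alpha)$-subset optimality.

An assignment is *full* if it allocates all the items. In that case, $a_y$ denotes the holder of item $y$. The *envy digraph* of a layer has vertex set $I$, and an arc $y\to y'$ whenever $a_y$ prefers $y'$ to $y$. It depends only on the lists of the holders. We say that $Y\subseteq I$ *trades* if this digraph has a cycle with vertex set exactly $Y$.

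Suppose that $n\ge m$. An assignment that is not full leaves some agent with no item, and this agent has a self loop in every layer. A full assignment has no self loops. This gives the following.

**Observation 1.** *Let $n\ge m$. An assignment is $(k,\alpha)$-upper-bounded optimal if and only if it is full and every $Y\subseteq I$ with $2\le|Y|\le k$ trades in at most $\ell-\alpha$ layers. It is $(1,\alpha)$-subset optimal if and only if it is full and every item lies on a cycle in at most $\ell-\alpha$ layers.*

We sometimes describe an instance by a probability distribution on profiles. Rational probabilities are realized exactly by repeating layers. Other distributions can be approximated arbitrarily well, which preserves any finite set of strict inequalities.

### 2.2 Parameterized Complexity

A problem is FPT with respect to $m$ if it is solvable in time $f(m)$ times a polynomial in the input size, for a computable $f$. A W[1]-hard problem is not FPT unless FPT = W[1]. We use two known results.

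**Proposition 1 (see [6, Chapter 13]).** *Independent Set, and Clique on regular graphs, are W[1]-hard with respect to the solution size.*

**Proposition 2 ([10,2]).** *Given integers $s\le N$ and $M$, one can construct, in time polynomial in $N$, $2^s$ and $M$, a multiset of $N$-bit strings such that any $s$ bits of a uniformly random member are within total variation distance $1/M$ of uniform.*

## 3 Basic Properties of the Optimality Notions

**A guarantee for any number of agents.** We begin with a variant of serial dictatorship.

**Theorem 1.** *Every instance with complete lists has an assignment that is $(k,\lceil\ell/m\rceil)$-upper-bounded optimal for all $k$. If $n=m$ and $k\ge2$, then for no $\ell$ can a larger $\alpha$ be guaranteed.*

*Proof.* Process the agents in turn while items remain. Each agent takes an item that is its favorite among the remaining items in at least $\lceil\ell/m\rceil$ layers. In these layers it has no self loop, and no group whose earliest member it is admits a trading cycle. If some agent gets nothing, then no item is free, so there are no self loops at all.

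For the second statement, let $I=\mathbb Z_m$. In layer $j$, one agent $a$ has the list $j>j+1>\dots>j+m-1$, and all the others have the reverse list. If $a$ holds $y$ in a full assignment, then $\{y-1,y\}$ trades in every layer $j\not\equiv y\pmod m$. At most $\lceil\ell/m\rceil$ layers remain. ∎

**Independent lists.** The constant $1/e$ comes from the next two lemmas. Let $\rho_k=(1-1/k)^k$. This sequence increases strictly to $1/e$.

**Lemma 1.** *If the holders draw their lists independently from a common distribution, then a set $Y$ trades with probability at most $\rho_{|Y|}$.*

*Proof.* Let $x_y$ be the probability that a list ranks $y$ first among $Y$, so that $\sum_{y\in Y}x_y=1$. If $Y$ trades, then no $a_y$ with $y\in Y$ ranks $y$ first among $Y$. This event has probability $\prod_{y\in Y}(1-x_y)$, which is at most $\rho_{|Y|}$ by the AM–GM inequality. ∎

Let $\pi_h$ be the probability that a set of $h$ items trades when the lists are independent and uniform. By Lemma 1, $\pi_h<1/e$.

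**Lemma 2.** *$\pi_h\to1/e$ as $h\to\infty$.*

*Proof.* In the envy digraph on the $h$ items, the out-degrees are independent and uniform on $\{0,\dots,h-1\}$. Given the degrees, the out-neighborhoods are independent uniform sets of these sizes.

All degrees are positive with probability $\rho_h\to1/e$. By the inequalities of Markov and Chebyshev, the following hold with probability $1-o(1)$:

- at most $h^{1/3}$ degrees are smaller than $h^{1/4}$;
- at least $h/4$ degrees are at least $h/2$;
- at least $h^{1/4}$ degrees are at least $h-h^{1/3}$.

Fix positive degrees with these properties, and number the vertices so that $d_1\le\dots\le d_h$. It suffices to find a Hamiltonian cycle with probability $1-o(1)$.

Start with $h$ one-vertex paths. At step $i$, vertex $i$ is the last vertex of its path, and we reveal its out-neighborhood. For $i<h$, we join it to the first vertex of one of the other $h-i$ paths. For $i=h$, we close the single remaining path. A step with $r$ possible targets fails with probability at most $\min\{(1-r/h)^{d_i},(1-d_i/h)^r\}$. Thus, step $i$ fails with probability at most
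$$
\begin{cases}
h^{-2/3}&\text{if } i\le h^{1/3}\text{ or } i>h-h^{1/4},\\
(3/4)^{h^{1/4}}&\text{if } h^{1/3}<i\le 3h/4,\\
2^{-h^{1/4}}&\text{if } 3h/4<i\le h-h^{1/4}.
\end{cases}
$$
These bounds sum to $o(1)$. ∎

**Subset optimality.** Lemma 1 has no analogue for the event that an item lies on some cycle. We call a distribution *dyadic* if its probabilities are fractions whose denominators are powers of two.

**Lemma 3.** *For every sufficiently large $m$, one can compute a dyadic distribution $q$ on $\mathcal L$ and an item $y_0$ with the following property. If the holders draw their lists independently from $q$, then $y_0$ lies on no cycle with probability at most $(11\ln^2m/m)^m$.*

*Proof.* Partition $I$ into $\{y_0\}$, a set $W$ of size $w=\lceil m/\ln m\rceil$, and the rest $S$. Let $r$ be the power of $1/2$ in $[\ln^2m/m,\ 2\ln^2m/m)$. To draw a list, put each item of $S$ into a set $H$ independently with probability $r$, and rank
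$$H>W>y_0>S\setminus H,$$
using a fixed order inside each set.

Let $y\in S$. Suppose that $a_y$ leaves $y$ out of its set $H$, and that the holder of some $y'\in W$ includes $y$. Then $y_0\to y'\to y\to y_0$ is a cycle. This event fails with probability at most $r+(1-r)^w\le r+1/m\le2r$, and the events for different $y$ are independent. Hence, for large $m$, the item $y_0$ lies on no cycle with probability at most
$$(2r)^{m-w-1}\le(2r)^m\,m^{w+1}\le m^2\,(4e\ln^2m/m)^m\le(11\ln^2m/m)^m.\qquad∎$$

**Theorem 2.** *Let $n\ge m$. Every instance with complete lists has a $(1,\lceil\ell/m!\rceil)$-subset optimal assignment. For every sufficiently large $m$ and every $n\ge m$, some such instance has no $(1,\alpha)$-subset optimal assignment with $\alpha>(11\ln^2m/m)^m\ell$.*

*Proof.* Fix $m$ agents, and run serial dictatorship on them in each layer. Each outcome is a full assignment whose envy digraph in that layer is acyclic. Some outcome occurs at least $\lceil\ell/m!\rceil$ times. For the second statement, let all agents draw their lists independently from the distribution of Lemma 3, and apply Observation 1. ∎

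## 4 Fixed-Parameter Tractability

In this section, we transfer Lemma 1 to arbitrary instances with many agents. The main step is the choice of a distribution from which to draw the holders.

**Lemma 4.** *For every instance and every $\lambda>0$, there are a distribution $\nu$ on $A$ and distributions $q_1,\dots,q_\ell$ on $\mathcal L$ with the following properties.*

1. *$\nu(a)\le(m!)^\lambda/n$ for every $a\in A$.*
2. *For every $s\ge1$ and all functions $f_1,\dots,f_\ell:\mathcal L^s\to(0,\infty)$,*
$$
\mathbb E_{(a_1,\dots,a_s)\sim\nu^s}\prod_{j=1}^{\ell}f_j(\sigma^j_{a_1},\dots,\sigma^j_{a_s})^{\lambda/\ell}\ \le\ \prod_{j=1}^{\ell}\big(\mathbb E_{q_j^s}f_j\big)^{\lambda/\ell},
$$
*where $\nu^s$ and $q_j^s$ denote product distributions.*

*Proof.* For a tuple $\mathbf q=(q_1,\dots,q_\ell)$ of distributions on $\mathcal L$, define
$$w_{\mathbf q}(a)=\prod_{j=1}^{\ell}q_j(\sigma_a^j)^{\lambda/\ell},\qquad \Phi(\mathbf q)=\sum_{a\in A}w_{\mathbf q}(a).$$
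By compactness, we can choose $\mathbf q$ to maximize $\Phi$. Set $\nu(a)=w_{\mathbf q}(a)/\Phi(\mathbf q)$. Comparison with the uniform distributions gives $\Phi(\mathbf q)\ge n/(m!)^\lambda$. Since $w_{\mathbf q}(a)\le1$, the first property follows.

We prove the second property by induction on $s$. For $s=1$, define the distributions $q'_j(\sigma)=q_j(\sigma)f_j(\sigma)/\mathbb E_{q_j}f_j$. By maximality,
$$1\ \ge\ \frac{\Phi(\mathbf q')}{\Phi(\mathbf q)}=\mathbb E_{a\sim\nu}\prod_{j=1}^{\ell}\left(\frac{f_j(\sigma_a^j)}{\mathbb E_{q_j}f_j}\right)^{\lambda/\ell},$$
as required.

For $s>1$, fix $a_1,\dots,a_{s-1}$ and apply the case $s=1$ to $a_s$. This replaces each $f_j$ by its expectation over the last argument with respect to $q_j$, which is a positive function on $\mathcal L^{s-1}$. The induction hypothesis completes the proof. ∎

**Theorem 3.** *Let $2\le k\le m$, $\varepsilon>0$ and $\lambda=k\ln m/\varepsilon^2$. Every instance with complete lists and $n\ge m^2(m!)^\lambda$ has a full assignment under which every set of at most $k$ items trades in at most $(\rho_k+\varepsilon)\ell$ layers.*

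*Proof.* Take $\nu,q_1,\dots,q_\ell$ from Lemma 4, and draw $a_y\sim\nu$ independently for each $y\in I$. The envy digraphs are defined even if some of these agents coincide. By the first property, a coincidence has probability at most $\binom m2/m^2<1/2$.

Fix $Y$ with $2\le|Y|\le k$. Let $\tau:\mathcal L^Y\to\{0,1\}$ indicate whether $Y$ trades, given the lists of its holders. Let $F_Y$ be the fraction of layers in which $Y$ trades. By Lemma 1, the mean of $\tau$ under $q_j^{|Y|}$ is at most $\rho_k$. Hoeffding's lemma therefore gives, for every $\theta>0$,
$$\mathbb E_{q_j^{|Y|}}\,e^{\theta\tau}\le\exp(\theta\rho_k+\theta^2/8).$$
The second property, with $f_j=e^{\theta\tau}$ for all $j$, now yields
$$\mathbb E\,e^{\lambda\theta F_Y}\le\exp\big(\lambda(\theta\rho_k+\theta^2/8)\big).$$
Taking $\theta=4\varepsilon$ and applying Markov's inequality, we obtain
$$\Pr[F_Y>\rho_k+\varepsilon]\le e^{-2\lambda\varepsilon^2}=m^{-2k}.$$
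There are at most $m^k$ sets $Y$, so the probability that one of them exceeds this bound is at most $m^{-k}\le1/4$. Thus, with positive probability, the holders are distinct and all the bounds hold. ∎

Let $n_0(m)=m^2(m!)^{49m^4}$.

**Corollary 1.** *Every instance with complete lists and $n\ge n_0(m)$ has an assignment that is $(k,\lceil(1-1/e)\ell\rceil)$-upper-bounded optimal for all $k$. This is false for every constant larger than $1-1/e$, whichever function replaces $n_0$.*

*Proof.* Since $e^{-x}\le1-7x/8$ for $0\le x\le1/4$, we have $\rho_m\le e^{-1-1/(2m)}\le1/e-1/(7m)$. Apply Theorem 3 with $k=m$ and $\varepsilon=1/(7m)$. Groups of more than $m$ agents never trade.

For the second statement, take the instance that contains every profile once. Under every full assignment, $I$ trades in $\pi_m\ell$ layers, and $\pi_m\to1/e$ by Lemma 2. ∎

The same instance shows that the constant $\rho_2=1/4$ in Theorem 3 is optimal for pairs, since $\pi_2=1/4$.

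**Theorem 4.** *UOA with complete lists and $\alpha\le\lceil(1-1/e)\ell\rceil$ is FPT with respect to $m$. A solution, if one exists, can be found within the same time.*

*Proof.* Choose any $\min\{n,n_0(m)\}$ agents, and enumerate the at most $(n_0(m)+1)^m$ assignments that give items only to them. Test each assignment on the input instance. Since at most $m$ agents hold items, this can be done by checking the self loops and trying all cycles on the holders in every layer.

If $n\le n_0(m)$, the search is exhaustive. Otherwise, Corollary 1 provides a full assignment that is a solution for the chosen agents. By Observation 1, it is also a solution for the input instance. ∎

## 5 W[1]-Hardness

We treat UOA with $k=m$ and SOA with $k=1$ together. For UOA, a *requirement* is a set $Y\subseteq I$ with $|Y|\ge2$, and it is *violated* in a layer if it trades. For SOA, a requirement is an item, and it is violated if it lies on a cycle. By Observation 1, a solution is a full assignment that violates each requirement in at most $\ell-\alpha$ layers.

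For a distribution $q$ on $\mathcal L$, let $\beta_R(q)$ be the probability that requirement $R$ is violated when the holders draw their lists independently from $q$. The next lemma lets us focus on a single requirement.

**Lemma 5.** *Fix a rational $c\in(0,1)$. Suppose that we are given $n\ge m$ agents, a dyadic distribution $q$, a requirement $R^*$, a collection of $u\ge1$ profiles called tests, and an integer $0\le z\le u$. Assume the following.*

1. *$\beta:=\beta_{R^*}(q)>1-c$.*
2. *Every requirement $R$ has $\beta_R(q)\le\beta$. If equality holds, then a full assignment violates $R$ in a test only if it violates $R^*$ in that test.*

*Then we can construct an instance with $\alpha=\lceil c\ell\rceil$ on the same agents and items that is a Yes-instance if and only if some full assignment violates $R^*$ in at most $z$ tests. The construction takes time $f(q)(n+u)^{O(1)}$ for a computable $f$.*

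*Proof.* Choose a rational $\gamma>0$, depending only on $q$ and $c$, such that $\gamma\le\beta-(1-c)$, and $\gamma\le\beta-\beta_R(q)$ whenever $\beta_R(q)<\beta$. Let $M=\lceil3u/\gamma\rceil$.

Since $q$ is dyadic, a list can be drawn from it using some number $b$ of fair bits. Apply Proposition 2 with $N=nb$ and $s=mb$, and read each string as a profile, with $b$ bits per agent. Let $\omega$ be the number of strings, and put $B=M\omega$ and $t=\lfloor\beta B\rfloor+\omega+3\omega z$. The instance has three kinds of layers.

- It has $M$ copies of each of these $\omega$ profiles. Under every full assignment, the number of these layers that violate $R$ differs from $\beta_R(q)B$ by at most $B/M=\omega$.
- It has $3\omega$ copies of each test. These are $3u\omega\le\gamma B$ layers.
- It has layers in which all agents share one list. These violate nothing, and we add them until $\lfloor(1-c)\ell\rfloor=t$.

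The last step is possible. Before it, $(1-c)\ell\le(1-c)(1+\gamma)B\le\beta B$, and each new layer increases $\lfloor(1-c)\ell\rfloor$ by at most one. At the end, $\ell<(t+1)/(1-c)$, which gives the running time. With $\alpha=\lceil c\ell\rceil$, we have $\ell-\alpha=t$.

$\Rightarrow$: A full assignment that violates $R^*$ in more than $z$ tests violates it in at least $\beta B-\omega+3\omega(z+1)>t$ layers. Thus, a solution violates $R^*$ in at most $z$ tests.

$\Leftarrow$: Suppose that a full assignment violates $R^*$ in at most $z$ tests. By the second assumption, a requirement with $\beta_R(q)=\beta$ is violated in at most $\lfloor\beta B\rfloor+\omega+3\omega z=t$ layers. Any other requirement is violated in at most $(\beta-\gamma)B+\omega+\gamma B=\beta B+\omega$ layers, and hence in at most $t$ layers. ∎

**Theorem 5.** *For every fixed rational $c\in(1-1/e,1)$, UOA with complete lists and $\alpha=\lceil c\ell\rceil$ is W[1]-hard with respect to $m$, even when $k=m$.*

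*Proof.* We reduce from Independent Set. Let $(G,\kappa)$ be an instance, where we may assume that $G$ has an edge and at least $\kappa$ vertices.

We have $\pi_h<1/e$ for all $h$, and $\pi_h\to1/e>1-c$. Hence there is an $m\ge\max\{\kappa,3\}$ such that $\pi_m>1-c$ and $\pi_m>\pi_h$ for all $2\le h<m$. For the uniform distribution $q$, we have $\beta_Y(q)=\pi_{|Y|}$. By continuity, some dyadic $q$ satisfies $\beta_I(q)>1-c$ and $\beta_I(q)>\beta_Y(q)$ for every requirement $Y\ne I$. Both $m$ and $q$ can be computed from $\kappa$ by exhaustive search. The assumptions of Lemma 5 then hold with $R^*=I$, whatever the tests are.

Add $m-\kappa$ isolated vertices to $G$, so that we seek an independent set of size $m$. The agents are the vertices. For every ordered pair $(a,a')$ of adjacent vertices and every ordered pair $(y,y')$ of distinct items, we create the following test. Here $J=I\setminus\{y,y'\}$ is listed in a fixed order.

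- $a$: $\ y'>y>J$
- $a'$: $\ y>J>y'$
- every other agent: $\ y>y'>J$

**Claim 1.** *The set $I$ trades in this test if and only if $a$ holds $y$ and $a'$ holds $y'$.*

*Proof.* $\Rightarrow$: The holder of $y$ does not rank it first, so it is $a$. The only arc leaving $y$ then goes to $y'$. Since $m\ge3$, the cycle continues from $y'$ into $J$. Only $a'$ prefers an item of $J$ to $y'$.

$\Leftarrow$: Go from $y$ to $y'$, then through $J$ from its worst item to its best, and return to $y$. ∎

By Claim 1, a full assignment violates $R^*$ in no test exactly when its holders form an independent set. Lemma 5 with $z=0$ completes the reduction. ∎

**Theorem 6.** *For every fixed rational $c\in(0,1)$, SOA with complete lists, $k=1$ and $\alpha=\lceil c\ell\rceil$ is W[1]-hard with respect to $m$.*

*Proof.* Let $(G,\kappa)$ be an instance of Clique, where $G$ is $\Delta$-regular, $\Delta\ge1$, and $G$ has more than $\kappa$ vertices. The agents are the vertices, and $m=\kappa+1$.

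Instances with bounded $\kappa$ can be solved directly. We may therefore assume that the distribution $q$ of Lemma 3 has $\beta_{y_0}(q)>1-c$. Let $R^*=y^*$ be an item that maximizes $\beta_y(q)$.

For every ordered pair $(a,a')$ of adjacent vertices and every ordered pair $(y,y')$ of distinct items other than $y^*$, we create the following test. Here $J$ lists the remaining items in a fixed order.

- $a$: $\ y'>y^*>y>J$
- $a'$: $\ y>y^*>y'>J$
- every other agent: $\ y>y'>y^*>J$

If $a$ holds $y$, then $\{y,y^*\}$ trades. If $a'$ holds $y'$, then $\{y',y^*\}$ trades. Otherwise, every arc points to an earlier item in the order $y,y',y^*,J$, so there is no cycle. In particular, the second assumption of Lemma 5 holds.

Consider a full assignment, and let $x$ be the number of edges among the $\kappa$ holders of $I\setminus\{y^*\}$. There are $\kappa(\kappa-1)\Delta$ tests in which $a$ holds $y$, equally many in which $a'$ holds $y'$, and $2x$ in which both occur. So $y^*$ is violated in $2\kappa(\kappa-1)\Delta-2x$ tests. This number is at most $z=\kappa(\kappa-1)(2\Delta-1)$ exactly when these holders form a clique. Lemma 5 completes the reduction. ∎

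## 6 Non-Existence of Optimal Assignments with Fewer Agents

In this section, we show that the exponential dependence on $km$ in Theorem 3 is necessary.

**Theorem 7.** *The following hold for instances with complete lists.*

1. *Let $0<\delta<1/2$ and $m\le n\le e^{\delta^2(m-1)/2}$. Some instance with $n$ agents and $m$ items has no $(2,\alpha)$-upper-bounded optimal assignment with $\alpha\ge2\delta\ell$.*
2. *There are absolute constants $c_0,\varepsilon_0>0$ such that, whenever $2\le k\le m\le n\le e^{c_0km}$, some instance with $n$ agents and $m$ items has no $(k,\alpha)$-upper-bounded optimal assignment with $\alpha\ge(1-1/e-\varepsilon_0)\ell$.*

*Proof.* A *placement* of a set $S$ of items is an injective map $\varphi:S\to\mathbb R/\mathbb Z$. To draw a *rotation* of $\varphi$, choose $\theta$ uniformly, give each $y$ the value $(\varphi(y)-\theta)\bmod1$, and rank the items by increasing value. We say that $y'$ is *just ahead of* $y$ if $(\varphi(y)-\varphi(y'))\bmod1\in(0,\delta)$. In that case, a rotation ranks $y'$ above $y$ with probability greater than $1-\delta$.

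Given a placement for each agent and a full assignment, call a pair $\{y,y'\}\subseteq S$ *close* if $y'$ is just ahead of $y$ for $a_y$, and $y$ is just ahead of $y'$ for $a_{y'}$.

Suppose that the assignment is fixed and that all positions are independent and uniform. For each holder $a_y$, the differences $\varphi(y)-\varphi(y')$, $y'\ne y$, are independent and uniform. Hence the pairs are close independently, each with probability $\delta^2$.

**The first statement.** Take $S=I$. A fixed full assignment has no close pair with probability $(1-\delta^2)^{\binom m2}<n^{-m}$. Thus, we can fix placements for which every full assignment has a close pair. In a random layer, each agent draws a rotation of its placement. A close pair fails to trade with probability less than $2\delta$, as required.

**The second statement.** Set $\delta=1/1000$ and $\varepsilon_0=\delta^2/1000$. By Lemma 2, we can fix $h$ with $\pi_h(1-3/h)\ge1/e-\varepsilon_0$. Let $c_0=\delta^2/(600h)$. If $k<4h$, then $c_0km\le\delta^2(m-1)/2$, and the first statement applies.

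Assume that $k\ge4h$, and let $g=\lfloor k/(2h)\rfloor\ge k/(4h)$. Partition $I$ into sets $Z_1,\dots,Z_g$ of size $h$ and a remainder $S$, so that $|S|\ge m/2$. Informally, there will be $g$ types of layers. A group will benefit from a close pair in some types, and it will include $Z_i$ in order to trade with probability about $1/e$ in each other type $i$.

Give each agent $g$ independent uniform placements of $S$. Call a pair *$i$-close* if it is close with respect to the $i$-th placements.

**Claim 2.** *The placements can be fixed so that every full assignment has a pair that is $i$-close for at least $\delta^2g/2$ indices $i$.*

*Proof.* Fix a full assignment. By Chernoff's bound, each pair has fewer such indices with probability at most $e^{-\delta^2g/8}$, independently of the other pairs. There are at least $m^2/16$ pairs. So all of them fail with probability at most $\exp(-\delta^2km^2/(512h))<n^{-m}$. A union bound over the full assignments proves the claim. ∎

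To draw a layer, first choose $i\in[g]$ uniformly. Let $T=\bigcup_{i'\ne i}Z_{i'}$, listed in a fixed order. Each agent then independently builds its list as follows.

- It draws a rotation of its $i$-th placement, and inserts $T$ as a block at value $1/2$.
- It draws a uniform order of $Z_i$. It puts the first item of this order at the top of the list, and the others, in order, at the bottom.

Consider a full assignment and its pair $\{y,y'\}$ from Claim 2. Let $Y$ consist of $y$, $y'$ and all sets $Z_i$ for which the pair is not $i$-close. Then $|Y|\le2+gh\le k$.

We condition on $i$ and write $T'=Y\cap T$. The items of $T'$, from worst to best, form a path in the envy digraph.

**Claim 3.** *If the pair is $i$-close, then $Y$ trades with probability at least $1/e+1/200$.*

*Proof.* Here $Y=\{y,y'\}\cup T'$. Both arcs between $y$ and $y'$ are present with probability at least $1-2\delta$, which settles the case $T'=\emptyset$.

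Otherwise, let $a^*$ be the holder of the best item of $T'$. Let $E$ be the event that $a_y$ ranks $T$ above $y$ and $a^*$ ranks $y'$ above $T$. Define $E'$ by exchanging $y$ and $y'$. The three agents draw independently, so $\Pr[E]=\Pr[E']=1/4$ and $\Pr[E\cap E']\le1/8$.

Under $E$, there is a path from $y$ through $T'$ to $y'$, and the arc $y'\to y$ closes it. The case of $E'$ is symmetric. Therefore $Y$ trades with probability at least $3/8-2\delta>1/e+1/200$. ∎

**Claim 4.** *If the pair is not $i$-close, then $Y$ trades with probability at least $1/e-\varepsilon_0$.*

*Proof.* Here $Z_i\subseteq Y$, and $Z_i$ trades with probability $\pi_h$. When it does, each holder of an item of $Z_i$ has that item in the bottom part of its list. Hence every item of $Z_i$ has an arc to every item outside $Z_i$.

The rest of $Y$ is covered by at most three paths: $y$, $y'$ and $T'$. The last item of each path has an arc to its holder's top choice, which is a uniform item of $Z_i$. These choices are distinct with probability at least $1-3/h$, independently of whether $Z_i$ trades. If both events occur, we insert each path into the cycle on $Z_i$ just before the item to which it points. So $Y$ trades with probability at least $\pi_h(1-3/h)$. ∎

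By Claims 2–4, $Y$ trades with probability at least
$$\frac1e+\frac{\delta^2}{2}\cdot\frac1{200}-\varepsilon_0>\frac1e+\varepsilon_0.$$
Observation 1 completes the proof. ∎

Combining Theorems 3 and 7, we obtain the following.

**Corollary 2.** *Fix $0<\varepsilon\le\varepsilon_0$, and let $2\le k\le m$. Let $N\ge m$ be the least integer such that every instance with complete lists, $m$ items and at least $N$ agents has a $(k,\lceil(1-1/e-\varepsilon)\ell\rceil)$-upper-bounded optimal assignment. Then $2^{\Omega(km)}\le N\le2^{O(km\log^2m)}$.*

## 7 Conclusion and Future Research

We determined, for complete lists, what is gained by letting each group of agents have its own layers. With sufficiently many agents, upper-bounded optimality can always be achieved in a $1-1/e$ fraction of the layers. The same constant separates fixed-parameter tractability from W[1]-hardness with respect to the number of items. For $(1,\alpha)$-subset optimality, the guaranteed fraction remains $m^{-(1+o(1))m}$ however many agents there are. Three questions remain open.

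1. For fixed $k\ge3$, our results place the limiting guarantee between $1-\rho_k$ and $1-\pi_k$. What is its exact value?
2. The search in Theorem 4 gives a $(1-1/e)$-approximation of the largest attainable $\alpha$ in FPT time with respect to $m$. Theorem 5 concerns only exact solutions. Is a better ratio possible?
3. Can the factor $\log^2m$ in Corollary 2 be removed?
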